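# A Short Proof of the $O(1/t)$ Convergence Rate of the Alternating Direction Method with Logarithmic-Quadratic Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Yuan proved an ergodic $O(1/t)$ rate for the alternating direction method of multipliers with logarithmic-quadratic proximal (LQP) regularization, applied to separable monotone variational inequalities with positive diagonal proximal matrices. Their theorem requires an LQP parameter $\mu\in(0,0.2)$ and a relaxation factor $\gamma\in(0,\frac{1+\sqrt5}{2})$. We give a short, self-contained proof of that theorem, with misprints in its statement corrected. The proof uses one elementary inequality comparing two LQP steps. It gives explicit constants and covers all $\mu\in(0,1)$ and $\gamma\in(0,\frac{1+\sqrt5}{2}]$.

**Key words.** alternating direction method of multipliers, logarithmic-quadratic proximal regularization, ergodic convergence rate, relaxation factor, variational inequality

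**AMS subject classifications.** 90C25, 90C33, 65K05

## 1. Introduction

The alternating direction method of multipliers (ADM) goes back to [7, 9]. Its classical convergence theory [6, 8] allows the multiplier step to be scaled by a factor $\gamma\in(0,\frac{1+\sqrt5}{2})$. Ergodic $O(1/t)$ rates for ADM with quadratic proximal terms can be found in [11] for $\gamma=1$ and in [10] for $\gamma\in(0,\frac{1+\sqrt5}{2}]$.

We consider the problem of finding $u^*\in\Omega$ with

$$(u-u^*)^TU(u^*)\ge0\quad\forall u\in\Omega, \tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad U(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\qquad \Omega=\{(x,y)\in\mathbb R^n_+\times\mathbb R^m_+ : Ax+By=b\}.$$

Here $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$, $b\in\mathbb R^l$, and the maps $f:\mathbb R^n_+\to\mathbb R^n$ and $g:\mathbb R^m_+\to\mathbb R^m$ are continuous and monotone.

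Yuan and Li [15] regularized both ADM subproblems for (1.1) with the logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle, and Ben-Tiba [1]. For positive vectors $z,a$ and a parameter $\mu$, this term is

$$\psi(z,a):=(z-a)+\mu\Big(a-\frac{a^2}{z}\Big),$$

with all operations taken componentwise. Starting from $x^0>0$, $y^0>0$, and $\lambda^0\in\mathbb R^l$, ADM with LQP computes $x^{k+1}>0$, $y^{k+1}>0$, and $\lambda^{k+1}$ from

$$f(x^{k+1})-A^T[\lambda^k-H(Ax^{k+1}+By^k-b)]+R\,\psi(x^{k+1},x^k)=0, \tag{1.2}$$

$$g(y^{k+1})-B^T[\lambda^k-H(Ax^{k+1}+By^{k+1}-b)]+S\,\psi(y^{k+1},y^k)=0, \tag{1.3}$$

$$\lambda^{k+1}=\lambda^k-\gamma H(Ax^{k+1}+By^{k+1}-b). \tag{1.4}$$

Throughout, $H$ is symmetric positive definite, and $R$ and $S$ are diagonal with positive diagonal entries. The subproblems are known to have unique positive solutions for $\mu\in(0,1)$ [1, 15]. Our estimates apply to any positive iterates satisfying (1.2)–(1.4), so the proofs do not depend on that fact.

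Tao and Yuan [14, Theorem 3.4] established an ergodic $O(1/t)$ rate for this scheme when $\mu\in(0,0.2)$ and $\gamma\in(0,\frac{1+\sqrt5}{2})$. The difficulty is a cross term that couples two consecutive $y$-subproblems. They estimate each subproblem separately, using the standard inequality that compares an LQP step with a test point. This leaves a quadratic form that does not telescope. To absorb it they introduce two auxiliary parameters, whose existence is proved in [14, Lemma 2.6] for $\mu<0.2$.

Our proof compares two LQP steps directly (Lemma 2.1). When one step is stationary, the comparison gives the test-point estimate. When the steps are consecutive, it bounds the LQP part of the cross term by a difference that already telescopes. Thus one inequality does both jobs, and no absorption is needed. The auxiliary parameters and the restriction $\mu<0.2$ disappear, and we also dispense with the prediction-correction matrices of [14].

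The remaining ingredients are standard. Subtracting consecutive $y$-subproblems and applying Young's inequality is the classical argument of [6, 8]; see [5, 10] for proximal versions. The accompanying sequence and its averaging come from He and Yuan [11]. Later work on ADM with LQP includes inexact schemes [12] and a scheme with larger dual steps in which only the first group of variables carries an LQP term [2]. Nonergodic rates for convex minimization are studied in [3, 13]. Such analyses also compare consecutive steps, and we have not checked whether a form of Lemma 2.1 occurs in them. We therefore claim no priority for that inequality itself. Our contribution is the proof built on it.

Section 2 introduces the gap function and proves the comparison inequality. Section 3 proves the rate, section 4 treats $\gamma\le1$, and section 5 concludes. Appendix A records the corrections to the printed statement of [14, Theorem 3.4] and is not used in the proofs.

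## 2. Preliminaries

For a symmetric positive semidefinite matrix $M$, we write $\|z\|_M^2=z^TMz$.

### 2.1. A variational reformulation

Let $\mathcal W=\mathbb R^n_+\times\mathbb R^m_+\times\mathbb R^l$ and

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad F(w)=\begin{pmatrix}-A^T\lambda\\-B^T\lambda\\Ax+By-b\end{pmatrix}.$$

As in [14], we measure the accuracy of $\tilde w=(\tilde u,\tilde\lambda)\in\mathcal W$ by

$$\mathcal G(\tilde w,w):=(\tilde u-u)^TU(u)+(\tilde w-w)^TF(w),\qquad w\in\mathcal W.$$

The motivation is Minty's characterization (see [4, section 2.3]): $\tilde w$ is a primal-dual solution of (1.1) exactly when $\mathcal G(\tilde w,w)\le0$ for every $w\in\mathcal W$.

We use two properties of $\mathcal G$. It is affine in $\tilde w$. Also, because $U$ is monotone and the linear part of $F$ is skew-symmetric,

$$\mathcal G(\tilde w,w)\le(\tilde u-u)^TU(\tilde u)+(\tilde w-w)^TF(\tilde w). \tag{2.1}$$

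### 2.2. An inequality for two LQP steps

**Lemma 2.1.** *Let $\mu\in[0,1]$, let $M$ be diagonal with positive diagonal entries, and let $z,a,z',a'$ be positive vectors. Then*

$$2(z-z')^TM\,[\psi(z,a)-\psi(z',a')]\ \ge\ (1+\mu)\big(\|z-z'\|_M^2-\|a-a'\|_M^2\big). \tag{2.2}$$

*In particular, for every vector $c\ge0$,*

$$2(z-c)^TM\,\psi(z,a)\ \ge\ (1+\mu)\big(\|z-c\|_M^2-\|a-c\|_M^2\big). \tag{2.3}$$

*Proof.* Both sides of (2.2) are sums over coordinates and are affine in $\mu$. It therefore suffices to treat scalars, with $M=1$ and $\mu\in\{0,1\}$.

For $\mu=0$ we have $\psi(z,a)=z-a$, and the left side minus the right side is $[(z-z')-(a-a')]^2\ge0$.

For $\mu=1$ we have $\psi(z,a)=z-a^2/z$, and the left side minus the right side is

$$2(a-a')^2-2(z-z')\Big(\frac{a^2}{z}-\frac{a'^2}{z'}\Big)=\frac{2(az'-a'z)^2}{zz'}\ge0.$$

This proves (2.2). Since $\psi(c,c)=0$, taking $z'=a'=c$ gives (2.3) for $c>0$. Both sides of (2.3) are continuous in $c$, so it holds for $c\ge0$. ∎

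## 3. Convergence rate of ADM with LQP

Let $w^k=(x^k,y^k,\lambda^k)$ be generated by (1.2)–(1.4), with $\mu\in(0,1)$ and $\gamma>0$.

### 3.1. More notation

Put $u^k=(x^k,y^k)$, $v=(y,\lambda)$, $v^k=(y^k,\lambda^k)$, and

$$P=\begin{pmatrix}R&0\\0&S\end{pmatrix},\qquad D_\gamma=\begin{pmatrix}B^THB&0\\0&\frac1\gamma H^{-1}\end{pmatrix},\qquad r^k=Ax^k+By^k-b.$$

The accompanying sequence is

$$\tilde w^k=(x^{k+1},y^{k+1},\tilde\lambda^k),\qquad \tilde\lambda^k=\lambda^k-H(Ax^{k+1}+By^k-b). \tag{3.1}$$

The two quantities that will telescope are

$$E_k(w)=(1+\mu)\|u^k-u\|_P^2+\|v^k-v\|_{D_\gamma}^2\qquad(k\ge0),$$

$$C_k=(1-\gamma)^2\|r^k\|_H^2+(1+\mu)\|y^k-y^{k-1}\|_S^2\qquad(k\ge1).$$

When $k$ is fixed, we abbreviate

$$r=r^{k+1},\qquad s=B(y^{k+1}-y^k).$$

Then $\tilde\lambda^k=\lambda^k-H(r-s)$ and $\lambda^{k+1}=\lambda^k-\gamma Hr$.

### 3.2. Two lemmas

The first lemma compares one iteration with a test point.

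**Lemma 3.1.** *For $k\ge0$ and $w\in\mathcal W$,*

$$2\mathcal G(\tilde w^k,w)\le E_k(w)-E_{k+1}(w)+2s^THr-\|s\|_H^2-(2-\gamma)\|r\|_H^2. \tag{3.2}$$

*Proof.* In terms of $\tilde\lambda^k$, equations (1.2) and (1.3) read

$$f(x^{k+1})-A^T\tilde\lambda^k=-R\,\psi(x^{k+1},x^k),\qquad g(y^{k+1})-B^T\tilde\lambda^k=-S\,\psi(y^{k+1},y^k)-B^THs.$$

The last block of $F(\tilde w^k)$ is $r$. Hence (2.1) gives

$$\mathcal G(\tilde w^k,w)\le-(u^{k+1}-u)^TP\,\psi(u^{k+1},u^k)-(By^{k+1}-By)^THs+(\lambda^k-\lambda)^Tr-(r-s)^THr.$$

Multiply by $2$. We bound the first term by (2.3) and rewrite the next two by expanding squares:

$$\begin{aligned}
-2(u^{k+1}-u)^TP\,\psi(u^{k+1},u^k)&\le(1+\mu)\big(\|u^k-u\|_P^2-\|u^{k+1}-u\|_P^2\big),\\
-2(By^{k+1}-By)^THs&=\|B(y^k-y)\|_H^2-\|B(y^{k+1}-y)\|_H^2-\|s\|_H^2,\\
2(\lambda^k-\lambda)^Tr&=\tfrac1\gamma\big(\|\lambda^k-\lambda\|_{H^{-1}}^2-\|\lambda^{k+1}-\lambda\|_{H^{-1}}^2\big)+\gamma\|r\|_H^2.
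\end{aligned}$$

Adding these and the last term, $2s^THr-2\|r\|_H^2$, yields (3.2). ∎

The second lemma compares an iteration with its predecessor.

**Lemma 3.2.** *For $k\ge1$,*

$$2s^THr-\|s\|_H^2\le C_k-C_{k+1}+(1-\gamma)^2\|r\|_H^2. \tag{3.3}$$

*Proof.* Subtract (1.3) at step $k-1$ from (1.3) at step $k$. Since $\lambda^k-\lambda^{k-1}=-\gamma Hr^k$,

$$g(y^{k+1})-g(y^k)=B^TH[(1-\gamma)r^k-r]-S\,[\psi(y^{k+1},y^k)-\psi(y^k,y^{k-1})].$$

Take the inner product with $2(y^{k+1}-y^k)$. The left side is nonnegative by monotonicity. Applying (2.2) with $(z,a)=(y^{k+1},y^k)$ and $(z',a')=(y^k,y^{k-1})$, we obtain

$$2s^THr\le2(1-\gamma)s^THr^k+(1+\mu)\big(\|y^k-y^{k-1}\|_S^2-\|y^{k+1}-y^k\|_S^2\big).$$

Young's inequality $2(1-\gamma)s^THr^k\le\|s\|_H^2+(1-\gamma)^2\|r^k\|_H^2$ now gives (3.3). ∎

### 3.3. Convergence rate

**Theorem 3.3.** *Let $f$ and $g$ be monotone, $H$ symmetric positive definite, and $R,S$ diagonal with positive diagonal entries. Let $\{w^k\}$ be generated by (1.2)–(1.4) with $\mu\in(0,1)$ and $\gamma\in(0,\frac{1+\sqrt5}{2}]$. For an integer $t\ge1$, set*

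$$\tilde w_t=\frac1t\sum_{k=1}^t\tilde w^k.$$

*Then $\tilde w_t\in\mathcal W$, and for every $w\in\mathcal W$,*

$$\mathcal G(\tilde w_t,w)\le\frac1{2t}\Big\{(1-\gamma)^2\|r^1\|_H^2+(1+\mu)\|y^0-y^1\|_S^2+(1+\mu)\|u-u^1\|_P^2+\|v-v^1\|_{D_\gamma}^2\Big\}. \tag{3.4}$$

*Proof.* The set $\mathcal W$ is convex and contains each $\tilde w^k$, so it contains $\tilde w_t$. Substituting (3.3) into (3.2) gives, for $k\ge1$,

$$2\mathcal G(\tilde w^k,w)\le[E_k(w)+C_k]-[E_{k+1}(w)+C_{k+1}]-(1+\gamma-\gamma^2)\|r^{k+1}\|_H^2.$$

The assumption on $\gamma$ gives $1+\gamma-\gamma^2\ge0$. Sum over $k=1,\dots,t$. Since $\mathcal G(\cdot,w)$ is affine and $E_{t+1}(w)+C_{t+1}\ge0$, we get $2t\,\mathcal G(\tilde w_t,w)\le E_1(w)+C_1$, which is (3.4). ∎

The expression in braces does not depend on $t$ and is bounded on each compact set $\mathcal W^0\subset\mathcal W$. Hence $\sup_{w\in\mathcal W^0}\mathcal G(\tilde w_t,w)\le d/(2t)$, where $d$ is the maximum of that expression over $\mathcal W^0$.

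The theorem of Tao and Yuan is the case $\mu<0.2$, $\gamma<\frac{1+\sqrt5}{2}$ of the following corollary (see Appendix A).

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, let $T=\frac13(\gamma^2-\gamma+5)$. There is $\rho>\mu$, namely $\rho=\frac{1+\mu}{2}$, such that for all $t\ge1$ and $w\in\mathcal W$,*

$$\mathcal G(\tilde w_t,w)\le\frac1{2t}\Big\{(T-\gamma)\|r^1\|_H^2+2\rho\|y^0-y^1\|_S^2+(1+\mu)\|u-u^1\|_P^2+\|v-v^1\|_{D_\gamma}^2\Big\}. \tag{3.5}$$

*Proof.* Use (3.4) and $T-\gamma-(1-\gamma)^2=\frac23(1+\gamma-\gamma^2)\ge0$. ∎

## 4. The special case where $\gamma\le1$

For $\gamma\le1$, Lemma 3.2 is unnecessary and the average can start at $k=0$. The case $\gamma=1$ below is [14, Theorem 4.2].

**Theorem 4.1.** *Under the assumptions of Theorem 3.3, suppose that $\gamma\in(0,1]$. Then, for all $t\ge0$ and $w\in\mathcal W$,*

$$\mathcal G\Big(\frac1{t+1}\sum_{k=0}^t\tilde w^k,\ w\Big)\le\frac{(1+\mu)\|u-u^0\|_P^2+\|v-v^0\|_{D_\gamma}^2}{2(t+1)}.$$

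*Proof.* The last three terms of (3.2) add up to $-\|r-s\|_H^2-(1-\gamma)\|r\|_H^2\le0$. Drop them and sum over $k=0,\dots,t$. ∎

## 5. Conclusions

With positive diagonal proximal matrices, the LQP term satisfies the two-step inequality (2.2). This is all that the classical ADM argument requires of a proximal term. Applying it once to a test point and once to consecutive iterates proves the ergodic $O(1/t)$ rate for all $\mu\in(0,1)$ and $\gamma\in(0,\frac{1+\sqrt5}{2}]$. The same proof applies to any other regularizer that satisfies (2.2) and (2.3).

## Appendix A. The statement of the theorem of Tao and Yuan

Inequality (3.5) is the estimate [14, (3.15)] reached in the proof of [14, Theorem 3.4], after division by $-t$. The printed statement of that theorem differs from its proof in four places:

- It has $u^0$ in place of $u^1$.
- It omits the square on $\|v-v^1\|_{D_\gamma}$.
- It calls $\frac13(\gamma^2-4\gamma+5)$ by the name $T$, although this number is $T-\gamma$ in [14, Lemma 2.4].
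- It places $\tilde w_t$ in $\Omega$ instead of $\mathcal W$.

In addition, the introduction of [14] describes $R$ and $S$ as symmetric positive definite, whereas its proof applies to them a lemma for diagonal matrices [14, Lemma 2.2].

The following examples show that $u^1$ cannot be replaced by $u^0$ and that diagonality cannot be dropped. In both we take $m=l=1$, $B=0$, $g=0$, $H=S=\gamma=1$, $\mu=\frac1{10}$, and $y^0=1$. Since $\psi(z,a)=(z-a)(1+\mu a/z)$, we have $y^k=1$ for all $k$, so the value of $\rho$ is irrelevant.

**Example A.1 (the index).** Take $n=1$, $f=0$, $A=1$, $b=999$, $R=\frac1{109}$, $x^0=900$, and $\lambda^0=2$. Then $(x^1,\lambda^1)=(1000,1)$ and $(x^2,\lambda^2)=(1000,0)$. Next, $x^3=999+\theta$, where

$$109\,\theta=(1-\theta)(1+100/x^3).$$

This forces $0<\theta<1$, and hence $\theta>\frac{11}{1101}$. Also $\tilde\lambda^1=0$ and $\tilde\lambda^2=-\theta$.

For $t=2$ and $w=(900,1,0)$, we get $\mathcal G(\tilde w_2,w)=\frac{99}{2}\theta>0.49$. With $u^0$ in place of $u^1$, the right side of (3.5) would be $\frac14(\frac23+1)<0.42$. Omitting the square does not change this value, and the printed $T$ lowers it.

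**Example A.2 (diagonality).** Take $n=2$, $A=0$, $b=0$, $\lambda^0=0$, and

$$R=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad f\equiv\begin{pmatrix}36\\18\end{pmatrix},\qquad x^0=\begin{pmatrix}10\\1\end{pmatrix}.$$

Equation (1.2) becomes $\psi(x^{k+1},x^k)=(-18,0)^T$. Thus $x^1=(1,1)^T$ and $x^2=(\xi,1)^T$ for some $\xi>0$. For $t=1$ and $(x,y,\lambda)=(0,1,0)$, the left side of (3.5) is $36\xi+18$, while the right side is $3.3$.

## References

[1] A. Auslender, M. Teboulle, and S. Ben-Tiba, *A logarithmic-quadratic proximal method for variational inequalities*, Comput. Optim. Appl., 12 (1999), pp. 31–40.

[2] J. Bai, Y. Ma, H. Sun, and M. Zhang, *Iteration complexity analysis of a partial LQP-based alternating direction method of multipliers*, arXiv:2103.16752, 2021.

[3] C. Chen, M. Li, and X. Yuan, *Further study on the convergence rate of alternating direction method of multipliers with logarithmic-quadratic proximal regularization*, J. Optim. Theory Appl., 166 (2015), pp. 906–929.

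[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] M. Fazel, T. K. Pong, D. Sun, and P. Tseng, *Hankel matrix rank minimization with applications to system identification and realization*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 946–977.

[6] M. Fortin and R. Glowinski, eds., *Augmented Lagrangian Methods: Applications to the Numerical Solution of Boundary-Value Problems*, North-Holland, Amsterdam, 1983.

[7] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[8] R. Glowinski, *Numerical Methods for Nonlinear Variational Problems*, Springer, New York, 1984.

[9] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO Anal. Numér., 9 (1975), pp. 41–76.

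[10] M. L. N. Gonçalves, J. G. Melo, and R. D. C. Monteiro, *Extending the ergodic convergence rate of the proximal ADMM*, arXiv:1611.02903, 2016.

[11] B. He and X. Yuan, *On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012), pp. 700–709.

[12] M. Li, L.-Z. Liao, and X. Yuan, *Inexact alternating direction methods of multipliers with logarithmic-quadratic proximal regularization*, J. Optim. Theory Appl., 159 (2013), pp. 412–436.

[13] M. Li and X. Yuan, *A strictly contractive Peaceman–Rachford splitting method with logarithmic-quadratic proximal regularization for convex programming*, Math. Oper. Res., 40 (2015), pp. 842–858.

[14] M. Tao and X. Yuan, *On the $O(1/t)$ convergence rate of alternating direction method with logarithmic-quadratic proximal regularization*, SIAM J. Optim., 22 (2012), pp. 1431–1448.

[15] X. Yuan and M. Li, *An LQP-based decomposition method for solving a class of variational inequalities*, SIAM J. Optim., 21 (2011), pp. 1309–1318.
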